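\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\algosta}{\emph{AGP-Static++}}
\newcommand{\algodyn}{\emph{AGP-Dynamic}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cso}{c_{\mathrm{so}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hr}{\hat{\mathbf{r}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hpi}{\hat{\boldsymbol{\pi}}}

\title{Approximate Graph Propagation as a Recursion:\\
A Short Proof of the Tighter Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Approximate Graph Propagation} (AGP) treats PageRank, its variants and the feature propagation of several Graph Neural Networks as one estimation problem. Zhao et al.\ showed that their algorithm \algosta, run for $L$ iterations with rounding threshold $\varepsilon=\Theta(\delta/L)$, estimates each entry larger than $\delta$ to constant relative error with constant probability. Their proof takes five lemmas and an induction over auxiliary estimators. We replace it with a one-paragraph induction. After its first iteration, the algorithm is a copy of itself with one iteration fewer, so the desired variance bound is its own induction hypothesis. We also give short proofs of the query time and the $O(1)$ amortized update time, and we identify three places where the original statements need to be made precise.
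\end{abstract}

\section{Introduction}

Node proximity measures are basic tools in graph mining and graph learning. Wang et al.~\cite{agp} observed that many of them, including PageRank, Personalized PageRank (PPR) and heat kernel PageRank, are instances of the \emph{graph propagation} equation
\begin{equation}\label{eq:pi}
\bpi=\sum_{i=0}^{\infty}w_i\,\bP^i\bx,\qquad \bP=\mathbf{D}^{-a}\mathbf{A}\mathbf{D}^{-b}.
\end{equation}
Here $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices of an undirected graph, and the query supplies $a$, $b$, the weights $w_i$ and the vector $\bx$. Building on~\cite{rbs}, they estimate $\bpi$ by pushing mass along edges for $L$ iterations, randomly rounding every amount below a threshold $\varepsilon$ to $0$ or $\varepsilon$. The cost scales with $1/\varepsilon$, and their analysis takes $\varepsilon=\Theta(\delta/L^2)$ to approximate the entries larger than $\delta$.

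The main theorem of Zhao et al.~\cite[Theorem~2]{zhao} is that $\varepsilon=\Theta(\delta/L)$ suffices.\footnote{All numbering in, and remarks about, \cite{zhao} refer to its arXiv version of September 2025.} It gives the correctness of their algorithms \algosta\ and \algodyn, and it rests on the bound
\begin{equation}\label{eq:goal}
\Var[\hpi(v)]\le\varepsilon L\,\bpi(v).
\end{equation}

\noindent\textbf{Limitation of the Existing Proof.}
The proof of~\eqref{eq:goal} in~\cite[Lemmas~1--5]{zhao} removes the randomness of the \emph{last} iteration first. What remains is no longer an output of the algorithm. The proof must therefore follow a family of auxiliary estimators that mix random and exact iterations, rewrite each as the next, and add up a double sum of error terms. It also imports unbiasedness from~\cite{agp}. For a related rounding process, Thorup et al.~\cite{twwy} take another route: they turn the push invariant into a martingale and bound its increments and quadratic variation.

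\medskip
We remove the \emph{first} iteration instead, and need no auxiliary process. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{A Short Proof of the Main Theorem.} We write \algosta\ as a recursion. A single induction then gives both the mean and the bound~\eqref{eq:goal}, with the same constant and for every query. The complete proof consists of Fact~\ref{fact:entry}, Lemma~\ref{lem:var} and Markov's inequality (Theorem~\ref{thm:main}).
\item \textbf{The Accompanying Bounds.} We prove the bounds on query time, update time and randomized initialization in a paragraph each. As a by-product, the same induction removes the factor $L$ from~\eqref{eq:goal} for PageRank weights.
\item \textbf{Precise Statements.} The success probability applies to each vertex separately, as it does in the proof in~\cite{zhao}. The error parameter $c$ must be reduced by a constant factor to leave room for truncation. The query time must include the sampling overhead of the first iteration. We show by example that none of these three points can be dropped. A guarantee for all vertices at once follows from $O(\log n)$ repetitions.
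\end{itemize}
The algorithms and data structures below are those of~\cite{agp,zhao}, whose analyses also use the variance of a single rounding and the law of total variance. Conditioning on the first step is the classical way to compute moments of a branching process~\cite{harris}. What we add is the observation that it applies to \algosta\ and makes the rest of the earlier argument unnecessary.

\section{Preliminaries}

\subsection{Problem Definition}

Let $G=\langle V,E\rangle$ be an undirected, unweighted graph with $n\ge2$ vertices and $m$ edges. Write $N[u]$ for the set of neighbors of $u$ and $d_u=|N[u]|$. Thus $\bP(v,u)=d_v^{-a}d_u^{-b}$ if $(u,v)\in E$, and $\bP(v,u)=0$ otherwise. A \emph{query} consists of:
\begin{itemize}[leftmargin=*]
\item exponents $a,b\in[0,1]$ with $a+b\ge1$;
\item a \emph{weight sequence} $w$, meaning $w_i\ge0$ and $\sum_iw_i=1$, whose tails we denote by $Y_i=\sum_{k\ge i}w_k$;
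\item a vector $\bx\ge0$ with $\|\bx\|_1=1$.
\end{itemize}
An oracle returns $w_i$ and $L_w(\Delta)=\min\{k:Y_k\le\Delta\}$ in $O(1)$ time. The weights are assumed to decay geometrically, which is used only to ensure $L_w(\Delta)=O(\log\frac1\Delta)$. Arithmetic and random coin flips have unit cost.

\medskip
\noindent\textbf{$(\delta,c)$-Approximation.} Given $\delta>0$ and a constant $c>0$, the goal is an estimate $\hpi$ such that each $v$ with $\bpi(v)>\delta$ satisfies $|\hpi(v)-\bpi(v)|\le c\,\bpi(v)$ with at least a constant probability.

The error analysis needs one property of $\bP$. It is used without proof in~\cite{zhao}, and follows from the standard reversibility of random walks.

\begin{fact}\label{fact:entry}
For every $k\ge0$, all entries of $\bP^k$ lie in $[0,1]$.
\end{fact}
\begin{proof}
This is clear for $k=0$. For $k\ge1$, the entry $\bP^k(v,u)$ is the sum, over all walks $u=u_0,\dots,u_k=v$, of
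\[
\frac{1}{d_u^{\,b}d_v^{\,a}}\prod_{0<j<k}\frac1{d_{u_j}^{\,a+b}}
\;\le\;\frac1{\min\{d_u,d_v\}}\prod_{0<j<k}\frac1{d_{u_j}} .
\]
The right side is the probability that a simple random walk, started at whichever of $u,v$ has smaller degree, traces the given walk. These probabilities sum to at most $1$.
\end{proof}

\subsection{The State-Of-The-Art Algorithm}

For $z\ge0$, define the random \emph{rounding} $R(z)$ as follows. If $z\ge\varepsilon$, then $R(z)=z$. Otherwise $R(z)$ is $\varepsilon$ with probability $z/\varepsilon$ and $0$ with the remaining probability. In both cases,
\begin{equation}\label{eq:round}
\E[R(z)]=z,\qquad\Var[R(z)]\le\varepsilon z .
\end{equation}
Given $(\delta,c)$, \algosta~\cite[Algorithm~2]{zhao} sets $L=L_w(c\delta)$, $\varepsilon=\frac{c^2\delta}{2(L+1)}$ and $\hr^{(0)}=\bx$. It then computes
\begin{equation}\label{eq:iter}
\hr^{(i+1)}(v)=\sum_{u\in N[v]}R\Big(\frac{Y_{i+1}}{Y_i}\,\bP(v,u)\,\hr^{(i)}(u)\Big),
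\qquad
\hpi=\sum_{i=0}^L\frac{w_i}{Y_i}\,\hr^{(i)},
\end{equation}
where every rounding uses a fresh coin and $0/0$ is read as $0$.

\section{Our Recursive Form of \algosta}

Algorithm~\ref{alg:rec} computes the estimator~\eqref{eq:iter}. Indeed, $Y_0=1$, so Line~2 is the first iteration. The later iterations see the weights only through the ratios $w_i/Y_i$ and $Y_{i+1}/Y_i$, which do not change when all weights are divided by $Y_1$.

\begin{algorithm}[ht]
\caption{$\textsc{Propagate}(\bx,w,L)$, for a fixed threshold $\varepsilon$}\label{alg:rec}
\DontPrintSemicolon
\KwIn{a vector $\bx\ge0$ of any norm, a weight sequence $w$, an integer $L\ge0$}
\lIf{$L=0$ or $Y_1=0$ or $\bx=0$}{\Return $w_0\bx$}
$\br(v)\leftarrow\sum_{u\in N[v]}R\big(Y_1\bP(v,u)\,\bx(u)\big)$ for all $v\in V$\;
\Return $w_0\bx+\textsc{Propagate}(\br,w',L-1)$, where $w'_i=w_{i+1}/Y_1$\;
\end{algorithm}

\subsection{The Subset Sampling Algorithm}\label{sec:sample}

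We recall how~\cite{zhao} finds the nonzero roundings in Line~2 without scanning all edges. This affects only the running time. Vectors are stored sparsely, and $w'$ is represented by an index shift and a scale factor.

Each vertex $v$ has a \emph{reference degree} $\tilde d_v$ satisfying
\begin{equation}\label{eq:ref}
\tilde d_v/2\le d_v\le2\tilde d_v ;
\end{equation}
on a static graph, $\tilde d_v=d_v$. For $0\le j\le\log_2n$, an array $B[u]_j$, called a \emph{bucket}, holds the neighbors $v$ of $u$ with $2^j\le\tilde d_v<2^{j+1}$. The buckets do not depend on the query.

Fix $u$ with $\bx(u)>0$ and $d_u>0$, and let $s=Y_1\bx(u)/(\varepsilon d_u^{\,b})$. The rounding $R(z)$ sent to a neighbor $v$ is nonzero with probability $p_v=\min\{1,s/d_v^{\,a}\}$, and it then equals $\max\{\varepsilon,z\}$. In bucket $j$, let $p^*=\min\{1,s/2^{(j-1)a}\}$. Jump through the bucket with geometrically distributed gaps, so that each element is visited independently with probability $p^*$. Keep a visited $v$ with probability $p_v/p^*$.

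\medskip
\noindent\textbf{Analysis.} By~\eqref{eq:ref}, every $v\in B[u]_j$ has $2^{j-1}\le d_v<2^{j+2}$, so $p_v\le p^*\le8p_v$. Hence each $v$ is kept independently with probability exactly $p_v$. A geometric variate capped just beyond the bucket size takes $O(1)$ expected time~\cite{bf}. The expected cost for $u$ is therefore $O(\mu+\cso)$, where $\mu=\sum_vp_v$ is the expected sample size and $\cso=O(\log n)$ is the overhead of opening the buckets.

\section{Theoretical Analysis}

\subsection{Query Running Time Analysis}

Let $Z=\sum_{i=1}^L\|Y_i\bP^i\bx\|_1$, and let $\|\bx\|_0$ be the number of nonzero entries of $\bx$.

\begin{theorem}\label{thm:time}
The expected query time is $O(\cso Z/\varepsilon+C_{\mathrm{init}})$, where $C_{\mathrm{init}}$ is the time to read the query plus $\cso\|\bx\|_0$. For \algosta, this is $O(\log n\cdot\frac L\delta\cdot Z+C_{\mathrm{init}})$.
\end{theorem}
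\begin{proof}
By~\eqref{eq:round} and~\eqref{eq:iter}, $\E[\hr^{(i)}]=Y_i\bP^i\bx$. Let $T$ be the number of nonzero roundings. Each is at least $\varepsilon$, so $\varepsilon T\le\sum_{i=1}^L\|\hr^{(i)}\|_1$ and $\E[T]\le Z/\varepsilon$. After the first iteration, a vertex is processed only if it has just received a nonzero rounding. The sampler is thus called at most $\|\bx\|_0+T$ times and returns $T$ vertices in total.
\end{proof}

A similar count appears in~\cite[Lemma~3.5]{twwy}. For one-hot $\bx$ we have $C_{\mathrm{init}}=O(n)$, and Section~\ref{sec:init} treats dense $\bx$.

The term $\cso\|\bx\|_0$ is missing from~\cite[Theorem~1]{zhao}, but the algorithm does incur it. Take $2^k$ vertices. For each $j=1,\dots,k$, split them into groups of size $2^j$ and join each group to a new vertex. Then $n<2^{k+1}$, and each original vertex has $k$ nonempty buckets. A PageRank query with constant $\delta$ has $Z/\varepsilon=O(1)$, yet its first iteration opens $\Omega(n\log n)$ buckets.

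\subsection{Variance and Error Bound}

Let $\bH=\sum_{i=0}^Lw_i\bP^i$, so that $\bH\bx$ is the series~\eqref{eq:pi} truncated at $L$.

\begin{lemma}\label{lem:var}
For every $\bx\ge0$, weight sequence $w$, integer $L\ge0$ and vertex $v$, the output $\hpi$ of Algorithm~\ref{alg:rec} satisfies
\[
\E[\hpi(v)]=(\bH\bx)(v),\qquad\Var[\hpi(v)]\le\varepsilon L\,(\bH\bx)(v).
\]
\end{lemma}
\begin{proof}
We use induction on $L$. If the algorithm returns in Line~1, then $\hpi=w_0\bx=\bH\bx$ is deterministic. Otherwise, let $\bH'=\sum_{i=0}^{L-1}w'_i\bP^i$ and
\[
S=w_0\bx(v)+(\bH'\br)(v).
\]
By the induction hypothesis, given $\br$, the output $\hpi(v)$ has mean $S$ and variance at most $\varepsilon(L-1)S$. Since $\E[\br]=Y_1\bP\bx$ and $\bH=w_0\mathbf I+Y_1\bH'\bP$, we get $\E[\hpi(v)]=\E[S]=(\bH\bx)(v)$. Next, $S$ is a nonnegative constant plus a sum of independent terms $hR(z)$, where each $h$ is an entry of $\bH'$ and so lies in $[0,1]$ by Fact~\ref{fact:entry}. By~\eqref{eq:round}, such a term has mean $hz$ and variance at most $\varepsilon hz$, so $\Var[S]\le\varepsilon\E[S]$. The law of total variance gives
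\[
\Var[\hpi(v)]\le\varepsilon(L-1)\,\E[S]+\Var[S]\le\varepsilon L\,\E[S].\qedhere
\]
\end{proof}

Since $\bH\bx\le\bpi$, this proves~\eqref{eq:goal}, and the main theorem follows.

\begin{theorem}\label{thm:main}
For every query, \algosta\ run with parameters $(\delta,c/2)$ returns a $(\delta,c)$-approximation: each $v$ with $\bpi(v)>\delta$ satisfies $|\hpi(v)-\bpi(v)|\le c\,\bpi(v)$ with probability at least $5/8$.
\end{theorem}
\begin{proof}
Here $L=L_w(c\delta/2)$ and $\varepsilon=\frac{c^2\delta}{8(L+1)}$. By Fact~\ref{fact:entry} and $\|\bx\|_1=1$, the bias $\sum_{i>L}w_i(\bP^i\bx)(v)$ is at most $Y_{L+1}\le c\delta/2$. Adding the squared bias and the variance,
\[
\E\big[(\hpi(v)-\bpi(v))^2\big]\le\frac{c^2\delta^2}4+\frac{c^2\delta\,\bpi(v)}8\le\frac38\,c^2\bpi(v)^2 .
\]
Markov's inequality completes the proof.
\end{proof}

The usual median trick~\cite{jvv} covers all vertices at once.

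\begin{corollary}
With probability at least $1-1/n$, the entrywise median of $O(\log n)$ independent runs has relative error at most $c$ at all $v$ with $\bpi(v)>\delta$ simultaneously.
\end{corollary}
\begin{proof}
Take an odd number $K\ge64\ln n$ of runs. By Hoeffding's inequality, more than half of them fail at a given such $v$ with probability at most $e^{-K/32}\le n^{-2}$. Apply the union bound.
\end{proof}

\noindent\textbf{On the Form of the Statement.}
Read literally, \cite[Theorem~2]{zhao} does not reduce $c$, and it covers all vertices in a single run. Its proof establishes neither point, and both fail. The following examples use $a=0$ and $b=1$.
\begin{itemize}[leftmargin=*]
\item \emph{The parameter $c$ must be reduced.} Take the path $u,v,u'$ with $\bx(u)=1-\eta$ and $\bx(u')=\eta$, where $0<\eta<\frac1{48}$. Let $c=\delta=\frac12$ and $w=(\frac12-\eta^2,\frac14+\eta^2,0,\frac14,0,\dots)$. Then $\bpi(v)=\frac12+\eta^2>\delta$, and parameters $(\delta,c)$ give $L=2$ and $\varepsilon=\frac1{48}$. With probability at least $1-48\eta$, the first amount sent by $u'$ is rounded to $0$. The error at $v$ is then $\frac14+\eta w_1>c\,\bpi(v)$. So the success probability tends to $0$ with $\eta$.
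\item \emph{One run does not cover all vertices.} Fix $c<1$, and let $w_1=1$ and $\delta=\frac1{2N}$. Then $L=2$ and $\varepsilon=\kappa/N$ for a constant $\kappa$, whether or not $c$ is halved. Take the complete bipartite graph with sides of sizes $M=\lceil2/\kappa\rceil$ and $N$, with $\bx$ uniform on the first side. Every amount sent in the first iteration is $\frac1{MN}\le\varepsilon/2$. Each vertex of the second side has $\bpi(v)=1/N>\delta$ and, independently, is estimated as $0$ with probability at least $2^{-M}$. All $N$ estimates are correct with probability at most $(1-2^{-M})^N$, which tends to $0$.
\end{itemize}

\noindent\textbf{A By-Product.}
Bounding $h^2$ more carefully in the same induction removes the factor $L$ for PageRank weights. For a single term of the single-target PPR series, a bound free of $L$ is given in~\cite[Lemma~4.4]{rbs}. Nothing else in this paper depends on this refinement.

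\begin{corollary}
If $w_i=\alpha(1-\alpha)^i$ for a constant $\alpha\in(0,1)$, then $\Var[\hpi(v)]\le\frac{2\varepsilon}\alpha\,\bpi(v)$. Hence $\varepsilon=\alpha c^2\delta/16$ suffices in Theorem~\ref{thm:main}, and the expected query time becomes $O(\log n\cdot Z/\delta+C_{\mathrm{init}})$.
\end{corollary}
\begin{proof}
Here $w'=w$. Let $\tau_k=2\sum_{j<k}Y_j\le2/\alpha$. We show by induction on $L$ that $\Var[\hpi(v)]\le\varepsilon\sum_{k=0}^L\tau_kw_k(\bP^k\bx)(v)$. In the proof of Lemma~\ref{lem:var}, write $\bH'(v,u)=\sum_{j<L}t_j$ with $t_j=w_j\bP^j(v,u)\le w_j$. Then $\bH'(v,u)^2\le2\sum_jt_j\sum_{l\ge j}t_l\le2\sum_jt_jY_j$. Using $Y_1w_j=w_{j+1}$, we obtain
\[
\Var[S]\le\varepsilon\sum_u\bH'(v,u)^2\,\E[\br(u)]\le\varepsilon\sum_{j<L}2Y_j\,w_{j+1}(\bP^{j+1}\bx)(v).
\]
By the induction hypothesis, $\E[\Var[\hpi(v)\mid\br]]$ obeys the same bound with $\tau_j$ in place of $2Y_j$. Add the two bounds and use $\tau_j+2Y_j=\tau_{j+1}$.
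\end{proof}

\section{AGP on Dynamic Graphs}

Section~\ref{sec:sample} assumed only~\eqref{eq:ref}. Theorems~\ref{thm:time} and~\ref{thm:main} therefore hold on a changing graph whenever this invariant is maintained. We include the update rule of \algodyn\ and its charging argument, both from~\cite{zhao}, for completeness.

\medskip
\noindent\textbf{Performing Updates.}
Each vertex keeps a doubly linked adjacency list and a table of its $O(\log n)$ buckets, which are resizable arrays.\footnote{These tables use $O(n\log n)$ words. Zhao et al.\ obtain $O(n+m)$ space by storing only the nonempty buckets, with a structure of Gan et al.~\cite{gan}. The arguments here apply to either choice.} Each edge records its positions, and a deletion is specified by a pointer to the edge. An element leaves a bucket by being swapped with the last one, so each bucket operation takes $O(1)$ amortized time.

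An update changes two degrees and adds or removes two bucket entries. If~\eqref{eq:ref} now fails at an endpoint $u$, we \emph{reset} $u$: set $\tilde d_u\leftarrow d_u$ and place $u$ in the correct bucket of each of its neighbors.

\begin{theorem}
Each edge insertion or deletion takes $O(1)$ amortized time.
\end{theorem}
\begin{proof}
A reset of $u$ takes $O(1+d_u)$ amortized time. It occurs only when $|d_u-\tilde d_u|>d_u/2$, so more than $d_u/2$ updates have touched $u$ since $\tilde d_u$ was last set. Charge $O(1)$ to each of them. Every update is charged at most once per endpoint.
\end{proof}

\section{Randomized Initialization}\label{sec:init}

The randomized initialization of~\cite{zhao} replaces $\bx$ by $\hat\bx$, where $\hat\bx(u)=R(\bx(u))$ independently for each $u$. Its analysis is one more step of our induction. Let $S=(\bH\hat\bx)(v)$. As before, $\E[S]=(\bH\bx)(v)$ and $\Var[S]\le\varepsilon\E[S]$. Applying Lemma~\ref{lem:var} given $\hat\bx$, the mean of $\hpi(v)$ is unchanged and
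\[
\Var[\hpi(v)]\le\varepsilon L\,\E[S]+\Var[S]\le\varepsilon(L+1)\,\bpi(v).
\]
The choice of $\varepsilon$ already allows for $L+1$, so Theorem~\ref{thm:main} still holds.

Since $\E[\|\hat\bx\|_0]\le1/\varepsilon$, the expected query time is $O(\log n\cdot\frac L\delta\cdot(1+Z)+n)$ for every $\bx$. If $\bx$ is given as $O(1/\varepsilon)$ intervals of equal entries, geometric jumps within each interval generate $\hat\bx$ in $O(1/\varepsilon)$ expected time, and the additive $n$ disappears.

\section{Conclusion}

We gave a short proof of the approximation guarantee of \algosta\ and \algodyn. Once the algorithm is written as a recursion, each level adds at most $\varepsilon\,\bpi(v)$ to the variance, and one use of the law of total variance completes the induction. The only property of the graph that the error analysis uses is that the powers of $\bP$ have entries in $[0,1]$.

\end{document}
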